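\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Vote-Counting Proof That Repeated Checking with Regeneration Is Asymptotically Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Watts and Sokol that, when a language model's output is regenerated until enough independent checkers approve it, the failure rate falls exponentially in the expected cost. The cost is bounded by taking the mean number of approvals. The failure rate is bounded by comparing two binomial sums term by term. No concentration inequality, limit theorem or asymptotic expansion is used. Both bounds are explicit and do not depend on the number of possible outputs.
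\end{abstract}

\section{Introduction}

A large language model (LLM) sometimes produces an unsafe response, and an LLM asked to review that response sometimes lets it through. Watts and Sokol \cite{WS} address both problems with Repeated Checking with Regeneration (RCR), in which $n$ checkers vote on a response and a new response is drawn unless enough of them approve. Their main theorem says that, if the strictly most approved output is safe and the threshold is a suitable fraction of $n$, the failure rate is exponentially small in the cost. Their proof uses a Chernoff bound, a large-deviation estimate for a ratio of binomial tails, and a leading-order expansion of the output distribution.

Several related guarantees have appeared since. Chen et al.\ \cite{Chen} obtain exponential decay for tournaments among candidate answers. Aksu \cite[Theorem 5.1]{Aksu} and Zhao et al.\ \cite[Theorem 5]{Zhao} study unanimous approval, where each check multiplies the odds of correctness by a likelihood ratio. Unanimity, however, takes exponentially many regenerations unless good outputs always pass. Closest to the theorem considered here, Liu et al.\ \cite[Section 3.3 and Appendix B.10.5]{Liu} avoid that cost by majority checking, which they analyze in a model with two approval rates using Hoeffding's inequality \cite{Hoeffding}.

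This paper shows that the theorem needs no concentration estimate. The best output only has to pass with probability bounded away from zero, and its mean vote count ensures this. The other outputs only have to pass rarely \emph{relative to the best one}, and this is already true of each passing vote count separately. Both tools are classical. The first is a form of Markov's inequality. The second, summing a likelihood-ratio bound over an acceptance region, is how Wald \cite{Wald} bounds the errors of a test, and it also underlies the encoding proof of Chernoff's bound \cite[Section 3.4]{Mulzer}. Our contribution is to observe that the two endpoints of the threshold interval in \cite{WS} are exactly what these two tools require. The complete proof is in Appendix~\ref{app:proof}.

\section{Model}\label{sec:model}

We use the model in the proof appendix of \cite{WS}. In each round the generator draws an output $i$ from a finite set $I$ with probability $\gamma_i\in(0,1)$. (Our proof is unchanged for countable $I$.) Each of $n\ge1$ checkers then approves it independently with probability $p_i$. The output is released if it receives at least $k$ approvals, where $0\le k\le n$. Otherwise an independent round begins. Output $1$ is safe, and
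\[
0<p_2<p_1<1,\qquad p_i\le p_2\quad\text{for all } i\ne1 .
\]
The boundary cases $p_2=0$ and $p_1=1$, where the formula for the threshold interval degenerates, are covered in Appendix~\ref{app:frontier}.

An output with approval rate $p$ passes with probability
\[
A(p):=\sum_{j=k}^n\binom nj p^j(1-p)^{n-j}.
\]
This is nondecreasing in $p$: let each checker draw a uniform number in $[0,1]$ and approve when it is below $p$. A round releases its output with probability $Z:=\sum_{i\in I}\gamma_iA(p_i)$.

\subsection{Failure Rate}

The released output is output $1$ with probability $P_{\mathrm{output}}=\gamma_1A(p_1)/Z$. As in \cite{WS}, every other output counts as a failure, so the failure rate is
\[
F:=1-P_{\mathrm{output}}=\frac1Z\sum_{i\ne1}\gamma_iA(p_i).
\]
The statement printed as Theorem A.1 of \cite{WS} has $\ln(1/P_{\mathrm{output}})$ where $\ln(1/F)$ is meant. The proof there and the surrounding text concern $F$, and $\ln(1/P_{\mathrm{output}})$ cannot grow with the cost because $P_{\mathrm{output}}\ge\gamma_1$. We prove the intended statement.

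\subsection{Cost}

A check costs $1$ and a generation costs a constant $c_r\ge0$. The expected number of rounds is $1/Z$, so the expected cost is
\[
C:=\frac{n+c_r}{Z}.
\]
The theorem in \cite{WS} omits the weights $\gamma_i$ from this denominator. That makes the cost smaller, so our result implies that version with the same constant. Charging $1+nc_r$ per round, as in the main text of \cite{WS}, multiplies the cost by at most $1+c_r$ and affects only the constant.

\section{Results}\label{sec:results}

Write $D(a\|b):=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$, and put
\begin{equation}\label{eq:def}
\lambda:=\frac{p_1(1-p_2)}{p_2(1-p_1)}>1,\qquad
\beta':=p_2+\frac{D(p_2\|p_1)}{\ln\lambda}.
\end{equation}
Watts and Sokol take $k=\lfloor\beta n\rfloor$ with $\beta'<\beta<p_1$. We show that every pair $(n,k)$ with $k/n<p_1$ satisfies
\[
C\le\frac{n+c_r}{\gamma_1(p_1-k/n)},\qquad
F\le\frac{\lambda^{\beta'n-k}}{\gamma_1}.
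\]
Thus $\beta<p_1$ keeps the cost linear in $n$, and $\beta>\beta'$ makes the failure rate exponentially small in $n$. It follows that $F\le e^{-\delta C}$ for all large $n$, for any positive $\delta<\gamma_1(p_1-\beta)(\beta-\beta')\ln\lambda$. This is their theorem on its whole range of thresholds, with an explicit constant.

\section{Discussion}

The exponent $(\beta-\beta')\ln\lambda$ is the quantity called $c(\beta)$ in \cite{WS}, where it is obtained as a difference of two large-deviation rates. Here it is read off from a single binomial term, because $\beta'$ is the fraction of approvals at which the votes are equally likely under $p_1$ and $p_2$. Monotonicity of $A$ then handles all competing outputs at once, so no expansion of $Z$ is needed.

The shortest alternative we know is to apply Hoeffding's inequality to $1-A(p_1)$ and to $A(p_2)$, as in the usual analysis of majority voting. That argument takes its exponential decay from the cited inequality, whose standard proof introduces an exponential moment, bounds it, and optimizes a free parameter. The encoding proof of Chernoff's bound avoids moments, but it needs an auxiliary coin and a convexity inequality to show that its exponent is positive. Appendix~\ref{app:proof} has none of these steps. It compares the two approval rates already in the model, and its exponent is positive by the hypothesis $\beta>\beta'$. Concentration bounds do give a better value of $\delta$, but the theorem asserts only that some $\delta>0$ exists.

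Watts and Sokol also remark that the Pareto frontier is log-linear whenever some safe output has a higher approval rate than all unsafe ones. Appendix~\ref{app:frontier} derives exponential upper and lower bounds on the frontier under that condition. It is not needed for the theorem.

\section*{Impact Statement}

This paper makes an existing safety guarantee easier to verify. The guarantee assumes that votes are independent given the output and that the checkers favor some safe output over every unsafe one. Both assumptions have to be tested in any application.

\appendix

\section{Appendix: Proof}\label{app:proof}

We bound the cost from above and the negative log failure rate from below by affine functions of the number of checkers, and then compare their slopes.

Assume the model of Section~\ref{sec:model}, with $\lambda$ and $\beta'$ as in \eqref{eq:def}. Fix positive integers $\Delta n,\Delta k$ with $\beta:=\Delta k/\Delta n\in(\beta',p_1)$. For any integer $n_0\ge1$, set
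\[
n_m:=n_0+m\Delta n,\qquad k_m:=\lfloor\beta n_0\rfloor+m\Delta k=\lfloor\beta n_m\rfloor .
\]
Let $F_m=1-P_{\mathrm{output},m}$ and $C_m$ be the failure rate and cost at $(n_m,k_m)$.

\begin{theorem}[Watts and Sokol]\label{thm:main}
There are $\delta>0$ and $m'\in\mathbb Z_+$ such that $\ln(1/F_m)\ge\delta C_m$ for all $m>m'$. In fact, any positive $\delta<\gamma_1(p_1-\beta)(\beta-\beta')\ln\lambda$ will do.
\end{theorem}

The theorem rests on two inequalities for the passing probability.

\begin{lemma}\label{lem:two}
For all $n\ge1$ and $0\le k\le n$,
\[
\textup{(a)}\quad A(p_1)\ge p_1-\frac kn,
\qquad\qquad
\textup{(b)}\quad A(p_2)\le\lambda^{\beta'n-k}A(p_1).
\]
\end{lemma}

\begin{proof}
(a) The number $X$ of approvals of output $1$ satisfies $X\le k+n\mathbf 1[X\ge k]$. Taking expectations gives $np_1\le k+nA(p_1)$.

(b) Since $D(p_2\|p_1)=\ln\frac{1-p_2}{1-p_1}-p_2\ln\lambda$, the definition of $\beta'$ says that $\lambda^{\beta'}=\frac{1-p_2}{1-p_1}$. For $k\le j\le n$, the ratio of the $j$th terms of $A(p_2)$ and $A(p_1)$ is therefore
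\[
\frac{p_2^j(1-p_2)^{n-j}}{p_1^j(1-p_1)^{n-j}}
=\Bigl(\frac{1-p_2}{1-p_1}\Bigr)^{n}\lambda^{-j}
=\lambda^{\beta'n-j}\le\lambda^{\beta'n-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $(n_m,k_m)$ we have $Z\ge\gamma_1A(p_1)$, and $\sum_{i\ne1}\gamma_iA(p_i)\le A(p_2)$ because $A$ is nondecreasing. Since $\beta n_m-1<k_m\le\beta n_m$, the lemma gives
\[
\delta C_m\le\frac{\delta\,(n_m+c_r)}{\gamma_1(p_1-\beta)},
\qquad
\ln\frac1{F_m}\ge\ln\frac{\gamma_1A(p_1)}{A(p_2)}\ge n_m(\beta-\beta')\ln\lambda+\ln\frac{\gamma_1}{\lambda}.
\]
Both bounds are affine in $n_m$. For the stated $\delta$ the second has the larger slope, so it exceeds the first for all large $m$.
\end{proof}

\section{Appendix: Pareto Frontier}\label{app:frontier}

We now allow arbitrary rates $p_i\in[0,1]$ and count only unsafe outputs as failures. Let $U\subset I$ be the set of unsafe outputs. Assume only that output $1$ is safe and that $p_i\le q<p_1$ for some $q\ge0$ and all $i\in U$. Put $F_U:=Z^{-1}\sum_{i\in U}\gamma_iA(p_i)$, and let $F^*(B)$ be the least value of $F_U$ among pairs $(n,k)$ with cost $C\le B$.

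\begin{corollary}
For every $\beta\in(q,p_1)$ there is $\delta>0$ such that $F_U\le e^{-\delta C}$ at $(n,\lfloor\beta n\rfloor)$ for all large $n$. Moreover, for all large $B$ and every $u\in U$,
\[
\gamma_u\,p_u^{\,B}\le F^*(B)\le e^{-\delta B}.
\]
\end{corollary}

\begin{proof}
Let $k=\lfloor\beta n\rfloor$ and $z:=\gamma_1(p_1-\beta)$. The proof of Lemma~\ref{lem:two}(a) applies to any approval rate, so $C\le(n+c_r)/z$.

For the failure rate we compare with a coin of bias $\beta$, as in \cite[Section 3.4]{Mulzer}. Raising $q$ if necessary, assume $0<q<\beta$. Let $\mu>1$ and $\theta$ be the values of $\lambda$ and $\beta'$ in \eqref{eq:def} when $(p_1,p_2)$ is replaced by $(\beta,q)$. Then $1-q=(1-\beta)\mu^{\theta}$ and $q=\beta\mu^{\theta-1}$. The strict weighted inequality of arithmetic and geometric means gives
\[
1=\beta\mu^{\theta-1}+(1-\beta)\mu^{\theta}>\mu^{\theta-\beta},
\]
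so $\theta<\beta$. By monotonicity of $A$ and Lemma~\ref{lem:two}(b) for the pair $(\beta,q)$,
\[
F_U\le\frac{A(q)}{\gamma_1A(\beta)}\le\frac{\mu^{1-(\beta-\theta)n}}{\gamma_1}.
\]
Comparing slopes proves the first claim for any positive $\delta<z(\beta-\theta)\ln\mu$. Taking $n=\lfloor zB-c_r\rfloor$ keeps the cost at most $B$ and gives $F^*(B)\le e^{-\delta B}$ for large $B$.

Finally, $Z\le1$, so any pair $(n,k)$ of cost at most $B$ has $n\le B$ and $F_U\ge\gamma_uA(p_u)\ge\gamma_up_u^{\,n}\ge\gamma_up_u^{\,B}$.
\end{proof}

Taking $U=I\setminus\{1\}$ and $q=p_2$ extends the exponential decay in Theorem~\ref{thm:main} to every $\beta\in(p_2,p_1)$, including the cases $p_2=0$ and $p_1=1$.

\end{document}
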